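# On the Value of Deep Transition Look-Ahead in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that sees in advance where every sequence of $\ell$ actions would take it. Planning optimally with such transition look-ahead is NP-hard for $\ell\ge2$. We ask how much the optimal planner earns, and we answer for large MDPs with diffuse transitions under the average-reward criterion. With $n$ states, the optimal gain is

$$\Gamma-\frac{1+o(1)}{2\theta}\left(\frac{\log \ell}{\ell}+\frac{\pi^2\sigma^2}{\log^2 n}\right),$$

where $\Gamma,\theta,\sigma$ are explicit spectral quantities of the MDP, and $\ell$ and $n$ may grow at any relative rate. A threshold rule attains this gain at an amortized cost per step that does not depend on $\ell$. For the best policy that chooses the length of each batch of actions before looking at it, the term $\log\ell/\ell$ is multiplied by exactly three.

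## 1 INTRODUCTION

In reinforcement learning (RL), an agent steers a Markov decision process (MDP) so as to collect reward. It normally discovers the outcome of an action only by playing it. With *transition look-ahead* of depth $\ell$, it is shown the realized outcome of every sequence of $\ell$ actions, and this window rolls forward after each move.

Pla et al. (2026a) proved that optimal planning in this model is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$, under both the discounted and the average-reward criteria. The usual remedy is to plan a batch of actions, play it to the end, and start again. Hardness suggests that this loses something, but it does not say how much. How does the optimal gain depend on the depth, and what does the optimal planner earn beyond batching?

**Related Work and Contribution.** We answer both questions, with sharp constants, for large MDPs whose transitions are spread over many states. Finite depth costs the optimal planner $\log\ell/(2\theta\ell)$ per step (Theorem 1). A simple policy achieves this by choosing where a batch ends *after* inspecting it (Theorem 2). Choosing the length beforehand costs $3\log\ell/(2\theta\ell)$ (Theorem 3).

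Within RL, Merlis et al. (2024) bound the worst-case value of reward look-ahead. For discounted transition look-ahead, Pla et al. (2026b) give an approximation scheme whose cost is exponential in $\ell$. Lu et al. (2026) analyze fixed batches and bound their gap to a clairvoyant agent by $O(\gamma^\ell/(1-\gamma))$, a bound that becomes vacuous as the discount factor $\gamma$ tends to one. Closest to us, Merlis (2026) introduces batches of state-dependent length, gives worst-case examples against fixed batches and model predictive control, and optimizes within his class. We compare that class with the unrestricted optimum.

Our analysis treats the look-ahead tree as a multitype branching random walk whose particles merge when they meet. Several of our constants are classical for walks without a controller.

- The speed $\Gamma$ is that of Biggins (1976).
- The best particle of generation $m$ lags by $\frac{3}{2\theta}\log m$ (Bramson, 1978; Addario-Berry and Reed, 2009; Hu and Shi, 2009).
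- At exceptional generations the lag is only $\frac1{2\theta}\log m$ (Hu and Shi, 2009; Aïdékon and Shi, 2010). Our policy exploits this fact.
- Limiting the population to $n$ particles slows the walk by order $\log^{-2}n$ (Brunet and Derrida, 1997; Bérard and Gouéré, 2010).

We also borrow this literature's methods, namely truncated second moments and walks in a strip (Mogulskii, 1974; Berestycki et al., 2013). The $m^{-1/2}$ scaling of critical partition functions and cascade masses (Aïdékon and Shi, 2014; Barral et al., 2014) suggested our key estimate. The main new step is to show that *no* policy with a rolling window improves on the constant $1/2$, and that the losses from depth and from state-space size add up.

Search in random trees (Karp and Pearl, 1983; Pemantle, 2009) is related, but it limits the number of inspected nodes and allows backtracking. Here inspection up to depth $\ell$ is free and moves are irrevocable.

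## 2 PROBLEM FORMULATION

### 2.1 Transition look-ahead and average reward

Let $\mathcal M=(\mathcal S,\mathcal A,P,r)$ have $n$ states, $b$ actions and rewards $r(s,a)\in[0,1]$. The environment draws *tables* $\Theta_0,\Theta_1,\dots$ whose entries $\Theta_t(s,a)\sim P(\cdot\mid s,a)$ are all independent, and $s_{t+1}=\Theta_t(s_t,a_t)$. A *path* is an action sequence together with the states it visits. Paths that reach the same state at the same time have the same continuations.

Let $\mathcal F_t$ be generated by $\Theta_0,\dots,\Theta_{t-1}$ and the agent's private randomness.

**Definition 1.** For $\ell\in\mathbb N\cup\{\infty\}$, an *$\ell$-policy* chooses an $\mathcal F_{t+\ell}$-measurable action $a_t$ at each time $t$. Its *gain* is $\liminf_T\frac1T\mathbb E\sum_{t<T}r(s_t,a_t)$. The supremum of these gains is $g_\ell$.

Pla et al. (2026a) reveal only the entries reachable from the current state, while Pla et al. (2026b) reveal whole tables. Our policies read only reachable entries, so the results hold under either convention.

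### 2.2 Regular MDPs

Define

$$B_\vartheta(s,s')=\sum_a e^{\vartheta r(s,a)}P(s'\mid s,a),\qquad \psi(\vartheta)=\log\rho(B_\vartheta),\qquad \Gamma=\inf_{\vartheta>0}\frac{\psi(\vartheta)}{\vartheta},$$

where $\rho$ is the spectral radius. Let $\bar P=B_0/b$ be the kernel under uniformly random actions.

**Definition 2.** For an integer $\Lambda$, the MDP is *$\Lambda$-regular* if $2\le b\le\Lambda$ and:

1. $P(s'\mid s,a)\le\Lambda/n$ for all $s,a,s'$;
2. $\bar P^{\Lambda}(s,s')\ge 1/(\Lambda n)$ for all $s,s'$;
3. the infimum defining $\Gamma$ is attained at some $\theta\le\Lambda$.

We then set $\sigma^2=\theta^2\psi''(\theta)$.

The first two conditions make the transitions diffuse and mixing. The third is a nondegeneracy condition: the infimum is attained whenever $\Gamma$ is below the best mean reward of a cycle in the support of $P$.

**Remark 1.** (i) Suppose that every action leads to a uniform state, and that a fixed fraction $p\in(0,1/b)$ of the states pay $1$ while the others pay $0$. Then $\psi(\vartheta)=\log\big(b(1-p+pe^\vartheta)\big)$, and $\Gamma\in(p,1)$ solves $\mathrm{kl}(\Gamma,p)=\log b$, where $\mathrm{kl}$ is the Bernoulli relative entropy. For $b=2$ and $p=0.1$, we get $g_0=0.1$ and $\Gamma\approx0.577$.

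(ii) Take any MDP with $b\ge2$, primitive $\bar P$ and attained infimum. Append to its state a label drawn afresh at each step, uniformly from $\{1,\dots,N\}$. This leaves $\psi$ unchanged and gives $\Lambda$-regular MDPs with $\Lambda$ independent of $N$.

Throughout, $\Lambda$ is fixed. The symbol $o(1)$ denotes a quantity that vanishes as $\min(\ell,n)\to\infty$, uniformly over $\Lambda$-regular MDPs and initial states. For $\ell=\infty$ we read $\log\ell/\ell$ as $0$.

### 2.3 Path costs

Let $h>0$ be a right Perron vector of $B_\theta$. Give each transition the *cost*

$$\chi(s,a,s')=\theta\big(\Gamma-r(s,a)\big)+\log h(s)-\log h(s'),$$

and let $V(v)$ be the total cost of a path $v$. Since $\rho(B_\theta)=e^{\theta\Gamma}$,

$$q(a,s'\mid s)=P(s'\mid s,a)\,e^{-\chi(s,a,s')}\tag{1}$$

is a probability distribution on pairs $(a,s')$. The entries of $h$ have bounded ratios (Lemma S1), so a path of length $k$ satisfies

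$$V(v)=\theta\big(\Gamma k-\text{total reward of }v\big)+O(1).\tag{2}$$

Maximizing the gain therefore amounts to minimizing the cost per step.

## 3 PLANNING WITH A ROLLING WINDOW

Our main result gives the optimal gain over all $\ell$-policies.

**Theorem 1 (Optimal gain).** *For $\Lambda$-regular MDPs,*

$$g_\ell=\Gamma-\frac{1+o(1)}{2\theta}\left(\frac{\log\ell}{\ell}+\frac{\pi^2\sigma^2}{\log^2n}\right).$$

Depth is the dominant source of loss when $\ell=o(\log^2n\,\log\log n)$. The agent matches the loss of a clairvoyant one to first order exactly when $\ell/(\log^2n\,\log\log n)\to\infty$.

To attain the formula, fix a tolerance $\eta\in(0,1/4]$ and set

$$m=\min\{\ell,\lfloor\log^{5/2}n\rfloor\},\qquad L=\frac{1+\eta}{2\theta}\left(\log m+\frac{\pi^2\sigma^2m}{\log^2n}\right).$$

The *first-passage policy* repeats the following phase.

1. By forward dynamic programming, compute for each $k\le m$ the largest total reward $R_k$ of a path of length $k$ from the current state.
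2. Let $k^*$ be the first $k\in[(1-\eta)m,m]$ with $R_k\ge\Gamma k-L$. If there is none, let $k^*=m$.
3. Play a path of length $k^*$ with reward $R_{k^*}$, breaking ties lexicographically.

**Theorem 2 (A tractable policy).** *If $\min(\ell,n)$ exceeds a threshold depending only on $\Lambda$ and $\eta$, the first-passage policy has gain at least*

$$\Gamma-\frac{1+3\eta}{2\theta}\left(\frac{\log\ell}{\ell}+\frac{\pi^2\sigma^2}{\log^2n}\right).$$

*Given $\Gamma,\theta,\sigma$, it uses $O(nb)$ arithmetic operations per step, amortized over a phase.*

*Proof sketch of Theorems 1 and 2.* The difficulty in bounding an arbitrary policy is that its window is not a fresh sample, because the agent has steered toward it. We avoid describing the law of the window by using a potential.

At time $j\ell$, consider each state that the agent could reach at time $(j+1)\ell$. Give it weight $e^{-V}$, where $V$ is the least cumulative cost at which the agent can still reach it. Let $\Phi_j$ be the total weight and $p$ the normalized weights. Over the next $\ell$ steps the agent must settle on a single such state $z$. Hence

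$$\Phi_{j+1}\le\Phi_j\max_z p_zY(z),$$

where $Y(z)$ is the total weight grown from $z$ in $\ell$ *fresh* tables. For $\ell\le\log^{5/2}n$, we show that the logarithm of this maximum has mean at most

$$-(1-o(1))\left(\frac12\log\ell+\frac{\pi^2\sigma^2\ell}{2\log^2n}\right),$$

whatever $p$ is. For larger $\ell$, a bound on the clairvoyant agent suffices.

Conversely, $k^*$ is a stopping time, so every phase of the first-passage policy starts on fresh tables. A second-moment argument produces a path that meets the threshold. It uses a subtree with far fewer than $n$ vertices per level, so mergers rarely destroy that path. Full proofs are in Appendices S2 and S3. ∎

## 4 PLANNING WITH BATCHES OF PRESET LENGTH

We now turn to policies that commit to the length of a batch before inspecting it.

**Definition 3.** A *preset batching policy* of depth $\ell<\infty$ chooses times $0=t_0<t_1<\cdots$ with $t_{i+1}-t_i\le\ell$, where $t_{i+1}$ is $\mathcal F_{t_i}$-measurable. Its actions during $[t_i,t_{i+1})$ are $\mathcal F_{t_{i+1}}$-measurable. The supremum of the gains of these policies is $g_\ell^{\rm batch}$.

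This class contains the average-reward versions of the fixed blocks of Lu et al. (2026) and of the adaptive batching policies of Merlis (2026), with any terminal value function.

**Theorem 3 (The price of preset batches).** *For $\Lambda$-regular MDPs,*

$$g^{\rm batch}_\ell=\Gamma-\frac{1+o(1)}{2\theta}\left(\frac{3\log\ell}{\ell}+\frac{\pi^2\sigma^2}{\log^2n}\right),$$

*and batches of a single fixed length attain this formula.*

Thus, when $\ell\to\infty$ and $\ell=o(\log^2n\,\log\log n)$, preset batching needs depth $(3+o(1))\ell$ to match the optimal planner of depth $\ell$. Adapting the length to the current state does not change the constant.

*Proof sketch.* A cheap path must, up to a small shift, keep a positive cost until near its end, since paths of very negative cost are unlikely to exist. Under the kernel (1), the cost is a centered random walk. Such a walk first returns to zero somewhere in $[(1-\eta)m,m]$ with probability of order $m^{-1/2}$, but at a prescribed time with probability of order $m^{-3/2}$. Each lost factor of $m$ in probability adds $\log m$ to the cost. Full proofs are in Appendices S2 and S3. ∎

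## 5 CONCLUSION AND FUTURE WORK

In large regular MDPs, the value of deep look-ahead is governed by three numbers obtained from the original state space. To first order, the whole advantage of the optimal planner over batching comes from choosing when a batch ends. This is consistent with NP-hardness, since our results are asymptotic and concern a restricted class.

We have not quantified the $o(1)$ terms, and we do not determine the rate at which $g_\ell$ approaches $g_\infty$ beyond depth $\log^2n\,\log\log n$. Theorem 1 bounds the gain of the controller that replans at every step toward the best visible leaf, but we do not know its constant. MDPs with local transitions, such as grids, fall outside our assumptions.

---

## S1 The tilted walk

Positive constants $c,C$ depend only on $\Lambda$ and may change from line to line. We fix a small $\varepsilon\in(0,1/10]$, on which $c_\varepsilon,C_\varepsilon$ may also depend. "Large" means beyond a threshold depending only on $\Lambda$ and $\varepsilon$. Put

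$$K=\log n,\qquad \lambda_w=\frac{\pi^2\sigma^2}{2w^2},\qquad \Delta_\kappa(m)=\kappa\log m+\lambda_Km .$$

Let $\mathbb Q_s$ be the law of the trajectory generated from $s$ by the kernel (1). Square brackets denote expectation under it, and $V_k$ is the cost of the first $k$ steps. A fixed action sequence reads a new table at each step. So, for every nonnegative function $f$ of a trajectory, summing over paths from $s$ gives the *many-to-one identity*

$$\mathbb E\sum_{|v|=k}e^{-V(v)}f(v)=\mathbb Q_s\big[f(s_0,a_0,\dots,s_k)\big].\tag{S1}$$

The estimates in this appendix are classical for i.i.d. steps. We prove them because we need uniformity in the MDP.

**Lemma S1.** *We have $0\le\Gamma\le1$, $\theta\ge\log2$, $\max h/\min h\le C$, $|\chi|\le C$ and $c\le\sigma\le C$. Under $\mathbb Q$, the state chain has transition probabilities at most $C/n$ and a stationary law $\mu\ge c/n$. Moreover:*

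*(a) Along any sequence of $\Lambda$-regular MDPs and initial states, $(V_{\lfloor kt\rfloor}/(\sigma\sqrt k))_{t\ge0}$ converges in law to standard Brownian motion as $k\to\infty$.*

*(b) There is $C_0=C_0(\Lambda)$ such that, for $x,y\ge1$, the exit time $T$ of $V$ from $[-x,y]$ satisfies*

$$\frac{x-C_0}{x+y+C_0}\le\mathbb Q_s(V_T>y)\le\frac{Cx}y,\qquad \mathbb Q_s[T]\le Cxy.$$

*(c) For $x\ge0$, both $\mathbb Q_s(\min_{i\le j}V_i\ge-x)$ and $\mathbb Q_\mu(\max_{i\le j}(V_j-V_i)\le x)$ are at most $C(1+x)/\sqrt{j+1}$.*

*(d) For every interval $I$, $\mathbb Q_s(V_j\in I)\le C(1+|I|)/\sqrt{j+1}$.*

*Proof.* The row sums of $B_\vartheta$ give $\log b\le\psi(\vartheta)\le\log b+\vartheta$, whence the bounds on $\Gamma$ and $\theta$. Since $b\bar P\le B_\theta\le be^\Lambda\bar P$, every entry of $B_\theta^\Lambda$ lies in $[c/n,C/n]$. This bounds the ratios of $h$, and hence $\chi$.

It follows that $cP\le q\le CP$. The state chain therefore has one-step probabilities at most $C/n$ and $\Lambda$-step probabilities at least $c/n$. So $\mu\ge c/n$, and the law of $s_k$ is within $Ce^{-ck}$ of $\mu$ in total variation.

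By the standard derivative formulas for a Perron root, the reward under $\mathbb Q$ has stationary mean $\psi'(\theta)$ and asymptotic variance $\psi''(\theta)$. Optimality of $\theta$ gives $\psi'(\theta)=\Gamma$. Thus $V$ has zero drift and asymptotic variance $\sigma^2$.

The function $u(s)=\lim_k\mathbb Q_s[V_k]$ is bounded by mixing, and

$$M_k=V_k+u(s_k)-u(s_0)$$

is a martingale. Its increments $\zeta=\chi+u(s')-u(s)$ are bounded and satisfy $\mathbb Q_\mu[\zeta^2]=\sigma^2$. In particular $\sigma\le C$.

For the lower bound, let $\nu$ be the stationary law of $(s,a,s')$ under $P$ with uniform actions. Then $\mathbb E_\nu e^{-\chi}=1/b$, so Jensen's inequality gives $\mathbb E_\nu\zeta=\mathbb E_\nu\chi\ge\log2$. Also $\nu(s,a,s')\le C\mu(s)q(a,s'\mid s)$. Hence $\log^22\le\mathbb E_\nu\zeta^2\le C\sigma^2$.

(a) Apply the same martingale decomposition to the bounded centered function $s\mapsto\mathbb Q_s[\zeta^2]-\sigma^2$. It shows that $\langle M\rangle_k-\sigma^2k$ is, up to an error of at most $C$, a centered martingale with bounded increments. Therefore $\langle M\rangle_{\lfloor kt\rfloor}/(\sigma^2k)\to t$ in probability. For an array of martingales with uniformly bounded increments, this implies convergence to Brownian motion (Ethier and Kurtz, 1986, Theorem 7.1.4).

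(b) The variable $M_{T\wedge k}$ is centered and lies in $[-x-C,y+C]$, so its second moment is at most $(x+C)(y+C)$. By the decomposition in (a), this moment is at least $\sigma^2\mathbb Q_s[T\wedge k]-C$. This bounds $\mathbb Q_s[T]$.

Let $C_0$ bound both $|\chi|$ and $2|u|$, and put $p=\mathbb Q_s(V_T>y)$. Optional stopping gives $|\mathbb Q_s[V_T]|\le C_0$. Thus $py-(x+C_0)\le C_0$ and $-C_0\le p(y+C_0)-(1-p)x$, which give the two bounds on $p$.

(c) Use (b) with the interval $[-x-1,y]$. The first probability is at most $C(1+x)(y/j+1/y)$, and we take $y=\sqrt j$. For the second, read the stationary trajectory backward. Its kernel $\mu(s)q(a,s'\mid s)/\mu(s')$ obeys the same mixing bounds, and the increments $-\chi$ have zero mean and asymptotic variance $\sigma^2$. The same proof applies.

(d) Let $L_tf(s)=\mathbb Q_s[e^{\mathrm itV_1}f(s_1)]$, an operator of sup-norm at most $1$. Put $k=\lfloor t^{-2}\rfloor$ and $k'=\lfloor|t|^{-1/2}\rfloor$. For $\|f\|_\infty\le1$, mixing gives

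$$L_t^kf(s)=\mathbb Q_s[e^{\mathrm itV_{k-k'}}]\,\mu(f)+O(|t|k'+e^{-ck'}).$$

By (a), the modulus of this expression is at most $e^{-\sigma^2/2}$ plus a term that vanishes uniformly as $t\to0$. So $\|L_t^k\|\le1-c$ for $0<|t|\le\delta$, where $\delta=\delta(\Lambda)$. Consequently $|\mathbb Q_s[e^{\mathrm itV_j}]|\le Ce^{-cjt^2}$ on this range.

Esseen's (1966) inequality states that a real random variable $X$ lies in any given interval of length $1/\delta$ with probability at most $C\delta^{-1}\int_{-\delta}^{\delta}|\mathbb Ee^{\mathrm itX}|\,dt$. The claim follows. ∎

We next confine the walk to a sloped strip. Given a width $w$, a slope $\beta$ and an initial height $x$, define

$$H_k=x+V_k-\beta k,\qquad \tau=\min\{k:H_k\notin[0,w]\},\qquad \Sigma=\sum_{k<\tau}(1+H_k)e^{-H_k}.$$

The pair $(s_k,H_k)$ is a Markov chain, whose law we denote by $\mathbb Q_{s,x}$.

**Lemma S2.** *Let $w$ be large, $0\le\beta\le w^{-3/2}$ and $\lambda=\lambda_w$. Put*

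$$F_k(x)=\min\Big\{1,\frac{1+x}{\sqrt{k+1}}\Big\}\,e^{-(1-\varepsilon)\lambda k}.$$

*For all $s$, all $x\in[0,w]$ and all $k,y\ge0$:*

*(a) $\mathbb Q_{s,x}(\tau>k)\le C_\varepsilon F_k(x)$.*

*(b) $\mathbb Q_{s,x}(\tau>k,\ H_k\le y)\le C_\varepsilon(1+\beta w^2)(1+y)^2F_k(x)/(k+1)$.*

*(c) $\mathbb Q_{s,x}(\Sigma>y)\le2e^{-cy}$.*

*(d) If $m\ge w^2$ is an integer and $C_0+1+\varepsilon\beta m\le x\le w/3$, then*

$$\mathbb Q_{s,x}\big((1-\varepsilon)m\le\tau\le m,\ H_\tau<0\big)\ge c_\varepsilon m^{-1/2}e^{-(1+\varepsilon)\lambda m}.$$

*Proof.* Over $O(w^2)$ steps the slope contributes $O(\sqrt w)$, so Lemma S1(a) also applies to $(H-x)/w$. We use two standard facts about Brownian motion run for a long time $t$. The largest probability of staying in $[0,1]$, over all starting points, is $e^{-\pi^2t/2+O(1)}$. So is the smallest probability, over starting points in $[1/3,2/3]$, of staying in $(0,1)$ and ending in $(1/3,2/3)$.

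Choose $t$ large in terms of $\varepsilon$, and call $j_0=\lceil tw^2/\sigma^2\rceil$ steps a *block*. For large $w$:

- (B1) From anywhere in the strip, $H$ survives a block with probability at most $e^{-(1-\varepsilon/2)\lambda j_0}$.
- (B2) From the middle third, $H$ survives a block and ends in the middle third with probability at least $e^{-(1+\varepsilon)\lambda j_0}$.

(a) Let $j=\lfloor\min(k/3,w^2)\rfloor$, so that $\lambda j\le C$. Apply Lemma S1(c) to the first $j$ steps and (B1) afterward. This gives

$$\mathbb Q_{s,x}(\tau>k-2j)\le C_\varepsilon\min\Big\{1,\frac{1+x}{\sqrt{j+1}}\Big\}e^{-(1-\varepsilon/2)\lambda k}.\tag{S2}$$

Since $(k+1)/(j+1)\le C(1+\lambda k)$, we have

$$\Big(\frac{k+1}{j+1}\Big)^{3/2}\le C_\varepsilon e^{\varepsilon\lambda k/2},\tag{S3}$$

and (a) follows.

(b) We may assume $j\ge1$. Condition on the first $k-2j$ steps. Fix a possible trajectory $\omega$ for the last $j$ steps, starting in some state $s'$. The event in (b) requires two things.

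First, every suffix of $\omega$ must cost at most $y+\beta j$. Second, the middle $j$ steps must end in $s'$, with total cost in a prescribed interval of length $y$. The last of these middle steps has bounded cost and hits $s'$ with probability at most $C/n\le C\mu(s')$. By Lemma S1(d), the second requirement therefore has probability at most $C\mu(s')(1+y)/\sqrt j$.

Sum over $\omega$ using the second bound of Lemma S1(c). The conditional probability of the event is at most $C(1+y)(1+y+\beta j)/(j+1)$. Multiply by (S2) and use (S3).

(c) Let $y\ge1$. By Lemma S1(c), from any height at most $y$ the walk exits within $Cy^2$ steps with probability at least $1/2$. Its expected number of visits to $[0,y]$ before $\tau$ is thus at most $Cy^2$. Summing over unit intervals gives $\mathbb Q_{s,x}[\Sigma]\le C_1$ for all $s,x$, with $C_1=C_1(\Lambda)$. Each term of $\Sigma$ is at most $1$. Markov's inequality and the strong Markov property then give $\mathbb Q_{s,x}(\Sigma>i(2C_1+1))\le2^{-i}$ for every integer $i\ge0$.

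(d) Let $T$ be the exit time of $V$ from $[-C_0-1,\alpha w]$. By Lemma S1(b),

$$\mathbb Q_s(V_T>\alpha w)\ge\frac1{2\alpha w},\qquad \mathbb Q_s(T>\varepsilon w^2)\le\frac{C\alpha}{\varepsilon w}.$$

Choose $\alpha\le1/4$ small in terms of $\varepsilon$ and $\Lambda$. Then, with probability at least $1/w$, we have both $T\le\varepsilon w^2$ and $V_T>\alpha w$. On this event, the assumptions on $x$ give $\tau>T$ and $H_T\in[\alpha w,2w/3]$. We continue in three stages.

1. Within $\lfloor\varepsilon w^2\rfloor$ further steps, $H$ reaches the middle third without exiting. By Lemma S1(a), this has probability at least $c_\varepsilon$.
2. It survives until time $\lceil(1-\varepsilon)m\rceil$ and is then in $[w/6,5w/6]$. Use (B2) on complete blocks, and require $H$ to move by less than $w/6$ during the last incomplete one. This has probability at least $c_\varepsilon e^{-(1+\varepsilon)\lambda m}$.
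3. It exits through the bottom within $\lfloor\varepsilon w^2\rfloor\le\lfloor\varepsilon m\rfloor$ further steps. This has probability at least $c_\varepsilon$.

Multiply these bounds and use $1/w\ge m^{-1/2}$. ∎

## S2 Proof of the upper bounds in Theorems 1 and 3

Let $p$ be a nonnegative vector on $\mathcal S$ of total mass at most $1$. Give a path $v$ from $z$ the *weight* $p_ze^{-V(v)}$, ignoring origins with $p_z=0$. For each length $k$ and each reachable endpoint, *select* one path of maximal weight. We do this by forward dynamic programming, so that prefixes of selected paths are selected.

Let $Y_m(p)$ be the total weight of the selected paths of length $m$, and write $Y_m(z)$ when $p$ is the unit mass $\delta_z$. By (S1), $\mathbb EY_m(p)\le1$. Let $D_m(z)$ be the least cost of a path of length $m$ from $z$, so that $e^{-D_m(z)}\le Y_m(z)$.

**Lemma S3.** *For large $m$ and $n$:*

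*(a) If $m\le K^{5/2}$, then every probability vector $p$ satisfies*

$$\mathbb E\log\max_zp_zY_m(z)\le-(1-C\varepsilon)\Delta_{1/2}(m).$$

*(b) For every $z$, $\ \mathbb ED_m(z)\ge(1-C\varepsilon)\Delta_{3/2}(m)$.*

*Proof.* If $U>0$, $\mathbb EU\le1$ and $a\ge0$, the inequality $\log U\le-a\mathbf 1\{U\le e^{-a}\}+U$ gives

$$\mathbb E\log U\le1-a\,\mathbb P(U\le e^{-a}).\tag{S4}$$

In Steps 1–3 we assume $m\le K^{5/2}$.

**Step 1: Restriction to a strip.** Take $w=(1+\varepsilon)K$ and $\beta=(1-2\varepsilon)\lambda_w$. Then $\beta\ge(1-4\varepsilon)\lambda_K$, $\beta w^2\le C$ and $\beta m\le C\sqrt K$. Start paths from $z$ at height $x_z=x_0-\log p_z$, where the constant $x_0\ge0$ is chosen below. A path of length $k$ and final height $H_k$ then has weight

$$p_ze^{-V_k}=e^{x_0-\beta k-H_k}.\tag{S5}$$

If $x_z>w$, we regard the path as exiting through the top at time $0$.

*Bottom exits.* Lemma S2(a) gives $\mathbb Q_{z,x_z}[e^{\beta\tau}]\le C_\varepsilon$. By (S1), the expected number of paths whose first exit is through the bottom and at their last step is

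$$\sum_z\mathbb Q_{z,x_z}[e^{V_\tau};H_\tau<0]\le\sum_ze^{-x_z}\,\mathbb Q_{z,x_z}[e^{\beta\tau}]\le C_\varepsilon e^{-x_0}.$$

Fix $x_0=x_0(\Lambda,\varepsilon)$ so that this is at most $\varepsilon$.

*Top exits.* Let $W_{k,s}$ be the sum of $e^{-V}$ over all paths running from state $s$ at time $k$ to time $m$. It has mean $1$. Selected paths that exit through the top at time $k$ in state $s$ share a single prefix, whose weight is at most $e^{x_0-w}$ by (S5). So the selected paths of length $m$ that exit through the top have total weight at most

$$Z=e^{x_0-w}\sum_{k\le m}\sum_sW_{k,s}.$$

The same variable $Z$ serves for the selection made from $p$ and for the selections made from each $p_z\delta_z$. We have $\mathbb EZ=e^{x_0}(m+1)e^{-\varepsilon K}$. Since $m\le K^{5/2}$ and $\beta m\le C\sqrt K$, Markov's inequality gives $\mathbb P(Z>e^{-\beta m}m^{-2})\le\varepsilon$.

Let $\mathcal G$ be the event that no path has its first exit through the bottom and that $Z\le e^{-\beta m}m^{-2}$. Then $\mathbb P(\mathcal G)\ge1-2\varepsilon$.

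**Step 2: No single origin keeps much weight.** Make the selection separately from each $p_z\delta_z$. Let $X_z$ be the total weight of the selected paths of length $m$ that stay in the strip. On $\mathcal G$ we have $p_zY_m(z)\le X_z+Z$ for every $z$.

Consider two selected paths from $z$ whose longest common prefix has length $k$. If $k<m$, they play different actions at time $k$. They occupy different states at all later times, since only one prefix is selected per endpoint. Their continuations therefore read disjoint table entries, and the probability of any specified pair of such continuations factorizes.

Put $\phi_j(s,x)=\mathbb Q_{s,x}(\tau>j)$. Sum over pairs, drop the remaining constraints between the two continuations, and apply (S1). This gives

$$\mathbb EX_z^2\le p_z^2\sum_{k=0}^m\mathbb Q_{z,x_z}\big[e^{-V_k}\phi_{m-k}(s_k,H_k)^2;\ \tau>k\big].$$

By Lemma S2(a),

$$\phi_{m-k}(s_k,H_k)^2\le C_\varepsilon\frac{(1+H_k)^2e^{-2\beta(m-k)}}{m-k+1}.$$

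By Lemma S2(b), summed over unit intervals of height,

$$\mathbb Q_{z,x_z}\big[(1+H_k)^2e^{-H_k};\ \tau>k\big]\le C_\varepsilon\frac{e^{-\beta k}}{k+1}.$$

This last bound does not depend on $x_z$, which is what allows $p$ to be arbitrary. Using (S5) on one factor $p_ze^{-V_k}$, we obtain

$$\mathbb EX_z^2\le C_\varepsilon p_ze^{-2\beta m}\sum_{k=0}^m\frac1{(k+1)(m-k+1)}\le C_\varepsilon p_ze^{-2\beta m}\frac{\log m}m .$$

Sum over $z$ and apply Markov's inequality:

$$\mathbb P\big(\max_zX_z>e^{-\beta m}m^{-1/2}\log m\big)\le C_\varepsilon/\log m\le\varepsilon.$$

So $U=\max_zp_zY_m(z)$ is at most $2e^{-\beta m}m^{-1/2}\log m$ with probability at least $1-3\varepsilon$. Since $\mathbb EU\le\sum_zp_z=1$, (S4) proves (a).

**Step 3: Part (b) for $m\le K^{5/2}$.** Take $p=\delta_z$ and $y=\frac32(1-\varepsilon)\log m$. By (S1) and Lemma S2(b), the expected number of paths of length $m$ that stay in the strip and end at height at most $y$ is bounded by

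$$e^{y+\beta m}\,\mathbb Q_{z,x_0}(\tau>m,\ H_m\le y)\le C_\varepsilon e^y(1+y)^2m^{-3/2}\le\varepsilon .$$

Some cheapest path is selected. If $\mathcal G$ holds and there is no path of the kind just counted, its weight $e^{-D_m(z)}$ is at most $\max\{Z,e^{x_0-\beta m-y}\}=e^{x_0-\beta m-y}$. Apply (S4).

**Step 4: Part (b) for $m>K^{5/2}$.** Use Step 1 with the length $k=\lfloor K^{9/4}\rfloor$ and any probability vector $p$. By Lemma S2(a), the paths that stay in the strip have expected total weight at most $C_\varepsilon e^{-\beta k}$. Hence $Y_k(p)\le C_\varepsilon e^{-\beta k}$ with probability at least $1-3\varepsilon$. Since $\lambda_Kk\to\infty$, (S4) gives

$$\mathbb E\log Y_k(p)\le-(1-C\varepsilon)\lambda_Kk .$$

Given $\mathcal F_t$, the ratio $Y_{t+i}(z)/Y_t(z)$ is distributed as $Y_i(p)$, where $p$ is the vector of normalized selected weights at time $t$. Cut $[0,m]$ into $\lfloor m/k\rfloor$ pieces of length $k$ and a remainder. By Jensen's inequality, the remainder contributes a nonpositive expected logarithm. Therefore

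$$\mathbb ED_m(z)\ge-\mathbb E\log Y_m(z)\ge(1-C\varepsilon)\lambda_Kk\lfloor m/k\rfloor .$$

In this range, both $k/m$ and $\log m/(\lambda_Km)$ vanish uniformly as $n\to\infty$. This proves (b). ∎

**Upper bound in Theorem 1.** Fix an $\ell$-policy, and let $G_t$ be the cost of its first $t$ steps.

Suppose first that $\ell\le K^{5/2}$. Let $Y^{(j)}$ denote $Y_\ell$ computed from the tables $\Theta_{j\ell},\dots,\Theta_{(j+1)\ell-1}$, and set

$$\Phi_j=e^{-G_{j\ell}}\,Y^{(j)}(s_{j\ell}).$$

Let $p_z$ be the share of $Y^{(j)}(s_{j\ell})$ carried by the endpoint $z$. All actions before time $j\ell$ are $\mathcal F_{(j+1)\ell}$-measurable, hence so are $\Phi_j$ and $p$.

The path actually played during $[j\ell,(j+1)\ell)$ weighs no more than the selected path with the same endpoint. Thus

$$e^{-G_{(j+1)\ell}}\le p_{s_{(j+1)\ell}}\Phi_j,\qquad\text{and so}\qquad\Phi_{j+1}\le\Phi_j\max_zp_zY^{(j+1)}(z).$$

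The vector $Y^{(j+1)}$ is independent of $\mathcal F_{(j+1)\ell}$, so Lemma S3(a) applies conditionally. Since $\mathbb E\log\Phi_0\le0$, induction gives

$$\mathbb EG_{(j+1)\ell}\ge-\mathbb E\log\Phi_j\ge j(1-C\varepsilon)\Delta_{1/2}(\ell).$$

By (2), the gain is at most

$$\Gamma-\frac{1-C\varepsilon}\theta\Big(\frac{\log\ell}{2\ell}+\lambda_K\Big).\tag{S6}$$

If $\ell>K^{5/2}$, including $\ell=\infty$, then $\log\ell/\ell\le\varepsilon\lambda_K$ for large $n$. In this case (S6) follows from $G_T\ge D_T(s_0)$ and Lemma S3(b). Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

**Upper bound in Theorem 3.** Put $\delta=(1-C\varepsilon)\Delta_{3/2}(\ell)/\ell$. We claim that, for large $\ell$ and $n$, $\mathbb ED_k(z)\ge\delta k$ for every $z$ and every $1\le k\le\ell$.

Let $k_0\ge3$ be a threshold for Lemma S3. For $k\ge k_0$, the claim follows from part (b), because $\log k/k$ is decreasing. For $k<k_0$, the sum of $e^{-V}$ over paths of length $k$ has mean $1$. Besides its largest term, it contains another one of size at least $e^{-Ck_0}$. Hence

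$$\mathbb ED_k(z)\ge-\log\mathbb Ee^{-D_k(z)}\ge e^{-Ck_0},$$

which exceeds $\delta k$ because $\delta\to0$.

Under a preset batching policy, $s_{t_i}$ and $t_{i+1}$ are $\mathcal F_{t_i}$-measurable, and the tables from the stopping time $t_i$ onward are fresh. So the conditional expected cost of batch $i$ is at least $\delta(t_{i+1}-t_i)$. Summing over the batches that start before $T$ gives $\mathbb EG_T\ge\delta T-C\ell$. Conclude with (2). ∎

## S3 Proof of Theorem 2 and of the lower bounds in Theorems 1 and 3

**Lemma S4.** *Let $\kappa\in\{1/2,3/2\}$, and let $m\le K^{5/2}$ be large. There is a set $\mathcal J$ of integers in $[(1-2\varepsilon)m,m]$, which is a singleton if $\kappa=3/2$, with the following property. From every state, with probability at least $1-1/m$, some path with length in $\mathcal J$ costs at most $(1+C\varepsilon)\Delta_\kappa(m)$.*

*Proof.* We first work in the *independent tree*. Its vertices are the action sequences, and the state of the child $va$ is drawn independently from $P(\cdot\mid s_v,a)$, even when several vertices carry the same state. Identity (S1) holds there too. Set

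$$m'=\lceil(1-\varepsilon)m\rceil,\qquad w=\min\{(1-\varepsilon)K,\sqrt{m'}\},\qquad\lambda=\lambda_w,$$

$$\Delta=\kappa\log m'+\lambda m',\qquad\beta=\Delta/m',\qquad x=2\varepsilon\Delta .$$

We have $\lambda m'\le(1-\varepsilon)^{-2}\lambda_Km+C$ and $K\ge m^{2/5}$. Hence, for large $m$,

$$\Delta\le(1+3\varepsilon)\Delta_\kappa(m)\le Cm^{1/5}\le C\sqrt K,\qquad w\ge cm^{2/5}.\tag{S7}$$

Since $m'\ge w^2$, we also have $\beta\le C\log w/w^2\le w^{-3/2}$ and $\beta w^2\le\Delta$. So all parts of Lemma S2 apply, with $m'$ in place of $m$.

**Step 1: First moment.** Draw the root's state from $\mu$. Let $J_0$ be the set of integers in $[(1-\varepsilon)m',m']$. By Lemma S2(c), there is $C_2=C_2(\Lambda)$ such that $\Sigma>C_2\Delta$ has probability at most $e^{-2\Delta}$. Lemma S2(d) then gives

$$\mathbb Q_{\mu,x}(\tau\in J_0,\ H_\tau<0,\ \Sigma\le C_2\Delta)\ge c_\varepsilon(m')^{-1/2}e^{-(1+\varepsilon)\lambda m'}.$$

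If $\kappa=1/2$, take $J=J_0$. If $\kappa=3/2$, take $J=\{k_1\}$, where $k_1$ is the most likely value of $\tau$ on this event. In both cases, the event with $J$ in place of $J_0$ has probability at least $e^{-(1+2\varepsilon)\Delta}$.

Call a vertex $v$ *good* if its trajectory satisfies $\tau=|v|\in J$, $H_\tau<0$ and $\Sigma\le C_2\Delta$. Its cost $H_\tau-x+\beta\tau$ then lies in $[(1-3\varepsilon)\Delta-C,\ \Delta]$. By (S1), the number $N$ of good vertices satisfies

$$\mathbb EN\ge e^{-6\varepsilon\Delta}.$$

**Step 2: Second moment.** Condition on the trajectory $(s_k,H_k)$ of a good vertex $v$. No good vertex is an ancestor of another, so every other good vertex branches off at some depth $k<|v|$. By independence and (S1), the expected number that branch off at depth $k$ is at most

$$A_k=e^{-H_k}\,\mathbb Q_{s_k,H_k}\big[e^{\beta\tau};\ k+\tau\in J,\ \text{exit through the bottom}\big].$$

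We claim that

$$A_k\le C_\varepsilon e^{2\varepsilon\Delta}(1+H_k)e^{-H_k}.\tag{S8}$$

*Case $\kappa=1/2$.* If $m'-k\le2\varepsilon m'$, then $\beta\tau\le2\varepsilon\Delta$ and (S8) is immediate. Otherwise put $i=\lceil(1-\varepsilon)m'\rceil-k-1$, so that $i+1\ge\varepsilon m'$. On the event defining $A_k$, we have $\tau>i$ and

$$\beta\tau\le\tfrac12\log m'+\lambda i+\varepsilon\Delta+1.$$

By Lemma S2(a), this event has probability at most $C_\varepsilon(1+H_k)(m')^{-1/2}e^{-(1-\varepsilon)\lambda i}$. Since $\lambda i\le\Delta$, (S8) follows.

*Case $\kappa=3/2$.* Put $j=k_1-k\ge1$. A bottom exit at step $j$ requires survival up to step $j-1$, with height at most $C$ at that step. By Lemma S2(b), this has probability at most $C_\varepsilon\Delta(1+H_k)j^{-3/2}e^{-(1-\varepsilon)\lambda j}$. Also $\beta j\le\lambda j+\frac32\log j+C$, because $\log t/t$ decreases for $t\ge3$. Again (S8) follows.

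Sum (S8) over $k$ and use $\Sigma\le C_2\Delta$. For large $m$, we get $\mathbb EN^2\le e^{3\varepsilon\Delta}\,\mathbb EN$. Therefore

$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge e^{-9\varepsilon\Delta}.$$

**Step 3: Amplification.** Now let the root have an arbitrary state, and put $d=\lceil10\varepsilon\Delta/\log2\rceil$. Below each vertex of depth $d$, choose uniformly a descendant $\Lambda$ levels further down. By condition 2 of Definition 2 and the bound $\mu\le C/n$, its state has law at least $c\mu$.

Given the first $d$ levels, we thus have $b^d\ge e^{10\varepsilon\Delta}$ independent subtrees. Each contains a vertex that is good relative to its root with probability at least $ce^{-9\varepsilon\Delta}$. All of them fail with probability at most $\exp(-ce^{\varepsilon\Delta})\le1/(2m)$, since $\Delta\ge\frac12\log m'$.

Put $\mathcal J=d+\Lambda+J$. By (S7), $\mathcal J\subset[(1-2\varepsilon)m,m]$. Call a vertex *live* if all its prefixes, itself included, have cost in

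$$I=[-\varepsilon K/4,\ (1-3\varepsilon/4)K].$$

Call it a *target* if it is live, has depth in $\mathcal J$, and costs at most $E=\Delta+C_0(d+\Lambda)$. By (S7), $E\le(1+C\varepsilon)\Delta_\kappa(m)$ and $E\le\varepsilon K/4$.

The vertex found above has all its prefix costs in $[-C\sqrt K,\ w+C\sqrt K]\subset I$, so it is a target. Thus a target exists with probability at least $1-1/(2m)$.

**Step 4: From the tree to the tables.** We build the tables level by level. If some live vertex of depth $k$ has state $s$, take the lexicographically first such vertex $v$, and set $\Theta_k(s,a)=s_{va}$ for all $a$. Draw all other entries afresh.

Given the first $k$ levels and the earlier tables, the entries of $\Theta_k$ are independent with the correct laws. So the tables have the distribution of Section 2.1. Say that a target has a *collision* if one of its ancestors shares its depth and state with another live vertex. By induction on depth, a target without a collision is also a path in the tables.

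By (S1), the expected number of targets is at most $(m+1)e^E\le(m+1)n^{\varepsilon/4}$. Condition on the trajectory of a target $v$. Again by (S1), the live vertices of a given depth that branch off at a given ancestor of $v$ have expected number at most $e^{|I|}=n^{1-\varepsilon/2}$. So the expected number of live vertices of depth $k-1$ is at most $mn^{1-\varepsilon/2}$, for each $k\le|v|$.

Each of their children, other than the depth-$k$ ancestor of $v$, carries that ancestor's state with conditional probability at most $\Lambda/n$. Summing over $k$, the probability that some target has a collision is at most

$$(m+1)n^{\varepsilon/4}\cdot m^2n^{1-\varepsilon/2}\cdot\frac{b\Lambda}n\le Cm^3n^{-\varepsilon/4}\le\frac1{2m},$$

because $m\le\log^{5/2}n$. Together with Step 3, this proves the lemma. ∎

**Proof of Theorem 2.** Let $m=\min\{\ell,\lfloor K^{5/2}\rfloor\}$. Either $m=\ell$, or both $\log m/m$ and $\log\ell/\ell$ are $o(\lambda_K)$. In either case,

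$$\frac{\Delta_\kappa(m)}m=(1+o(1))\Big(\kappa\frac{\log\ell}\ell+\lambda_K\Big).\tag{S9}$$

The policy's threshold is $L=(1+\eta)\Delta_{1/2}(m)/\theta$. Apply Lemma S4 with $\kappa=1/2$ and $\varepsilon$ small in terms of $\eta$ and $\Lambda$. By (2), a phase started on fresh tables meets its threshold with probability at least $1-1/m$.

The event $\{k^*=k\}$, and the path played on that event, depend only on the first $k$ tables of the phase. By induction, each phase therefore starts at a stopping time $t$, in an $\mathcal F_t$-measurable state, and hence on fresh tables.

The shortfall $\Gamma k^*-R_{k^*}$ of a phase is at most $L+m\mathbf 1\{\text{threshold missed}\}$, whose conditional mean is at most $L+1$. At most $1+T/((1-\eta)m)$ phases start before time $T$, and the last incomplete one contributes at most $m$. The gain is thus at least

$$\Gamma-\frac{L+1}{(1-\eta)m}.$$

Since $L\to\infty$ and $(1+\eta)/(1-\eta)<1+3\eta$, (S9) gives the stated bound. A phase takes $O(nbm)$ operations and lasts at least $3m/4$ steps, which gives the running time. ∎

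**Lower bound in Theorem 1.** This follows from Theorem 2, since $\eta$ is arbitrary. ∎

**Lower bound in Theorem 3.** With the same $m$, apply Lemma S4 with $\kappa=3/2$, and write $\mathcal J=\{k\}$. Use batches of length $k\le\ell$, playing a path of maximal reward in each. By (2), the conditional expected shortfall of a batch is at most $(1+C\varepsilon)\Delta_{3/2}(m)/\theta+C$. Divide by $k\ge(1-2\varepsilon)m$, use (S9), and let $\varepsilon$ tend to zero. ∎
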